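# One half is the critical threshold for policy iteration restricted to frequently visited states

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Wal's algorithm for completely ergodic Markov decision processes starts with two passes that improve the policy only in states whose estimated limit probability is at least δ, first for δ = 1/2 and then for δ = 1/N. We ask for which δ such a pass can be repeated until it no longer changes the policy. With exact limit probabilities and N ≥ 3 states the answer is sharp. For δ ≥ 1/2 a replaced action never returns, so there are fewer improvements than actions. For every δ < 1/2 there can be exponentially many, on processes that Howard's algorithm solves in linearly many. For δ = 1/N this happens even with nearly uniform transition probabilities and with van der Wal's own estimate of the limit probabilities.

## 1. Introduction and notations

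A system moves among N ≥ 2 states. In state i an action a is chosen from a finite set $K_i$. It earns $q(a)$, and the next state is drawn from the probability row vector $p(a)$. We take the sets $K_i$ disjoint and put

$$M=\sum_i(|K_i|-1).$$

A policy u selects an action $u_i$ in every state. It has reward vector $q(u)$ and transition matrix $P(u)$. We assume *complete ergodicity*: every $P(u)$ is irreducible and aperiodic. We write $\pi(u)$ for the row vector of limit probabilities, $g(u)$ for the gain, and $v(u)$ for the relative values, which are determined up to an additive constant.

For a vector x, let $\underline x$ be its smallest component, $\Delta x$ the difference between its largest and smallest components, and $\|x\|$ its maximum norm. The unit row vector of state i is $e_i$. For $a\in K_i$ we call $q(a)+p(a)x$ the *test quantity* of a at x, and

$$r(a,x)=q(a)+p(a)x-x_i$$

its *residual*. Since $\pi(u)P(u)=\pi(u)$, we have for every x

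$$g(u)=\sum_i\pi_i(u)\,r(u_i,x).\tag{1}$$

In particular, changing one action of u raises the gain exactly when the new action has the larger test quantity at $v(u)$.

Section 2 describes policy iteration restricted to the states with limit probability at least δ. In section 3 we show that for δ ≥ 1/2 and N ≥ 3 it makes at most M improvements, whatever the rewards and transition probabilities. In section 4 we construct a process with 2n+2 states on which it makes at least $3(2^n-1)$ improvements for every δ in $[\eta,\frac12-\eta]$, where η > 0 is as small as we please. Howard's algorithm needs at most n+3 on this process.

The last two sections rule out two possible explanations of this behaviour. Section 5 shows that for δ = 1/N it does not depend on slow mixing. Section 6 shows that 1/2 remains the best constant if only one state is changed at a time, to an action that is improving but not necessarily maximizing.

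## 2. The algorithm

VAN DER WAL [11], following SPREMANN and GESSNER [10], saves work in the policy iteration algorithm of HOWARD [5] by skipping rarely visited states at the start. The threshold takes the values 1/2, 1/N, 0, 0, …, so each positive threshold is used once. The natural extension is to keep a threshold for as long as it yields improvements.

**The δ-stage**

STEP 0 Start from a policy u.

STEP 1 Compute $\pi(u)$ and $v=v(u)$. Call state i *examined* if $\pi_i(u)\ge\delta$.

STEP 2 In each examined state choose an action with maximal test quantity at v, keeping $u_i$ if it is one. If this changes u, go to STEP 1.

STOP No examined state can be improved.

A pass that changes u is called an *improvement*. The 0-stage is Howard's algorithm. A stage with δ > 0 need not end with an optimal policy. It is a preliminary phase, and we are concerned with its length.

In [11] the relative values are only approximated. We speak of the *approximate δ-stage* when the following two changes, both taken from [11], are made.

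- Starting from the previous v, the substitution $v:=q(u)+P(u)v$ is repeated until $\Delta(q(u)+P(u)v-v)\le\varepsilon$.
- An action is replaced only if the test quantity rises by more than a margin α.

The limit probabilities are also estimated in [11], by multiplying the previous estimate twice by $P(u)$. We allow that estimate in section 5. Elsewhere they are exact.

Exponential lower bounds are known for a single-switch rule (MELEKOPOGLOU and CONDON [8]) and for Howard's algorithm (FEARNLEY [3]; for deterministic processes, ZHONG and YE [13]). DISSER, LOHO, MAAT and MOSIS [2] give superpolynomial bounds for rules that rank actions by index, reduced cost or objective increase. None of these rules selects states by their limit probabilities. BERTSEKAS [1] improves only the states met along a trajectory and proves finite convergence to a locally optimal policy.

The upper bounds of YE [12], KITAHARA and MIZUNO [6] and SCHERRER [9] show that actions are eliminated for good after a waiting time, which depends on the discount factor or on bounds for the occupation measures. Our upper bound also counts eliminated actions, but no waiting time occurs. We know of no earlier bound on the length of a δ-stage for the thresholds studied here.

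Our counter is a version of the cube of KLEE and MINTY [7]. Transitions of small probability that make one state respond to values elsewhere are familiar from [3] and from FEARNLEY and SAVANI [4].

## 3. The case δ ≥ 1/2

Consider policies $u^0,\dots,u^T$ such that $u^{t+1}$ differs from $u^t$ in a single state $i_t$, with

$$\pi_{i_t}(u^t)\ge\tfrac12 .\tag{2}$$

**Lemma 1.** For every vector x and all $s\le t<T$,

$$\|P(u^s)x-x\|\le\max_{i\ne i_t}\big|[P(u^t)x-x]_i\big| .$$

**Proof.** Put $y^t=P(u^t)x-x$. From $\pi(u^t)y^t=0$ we get

$$\pi_{i_t}(u^t)\,|y^t_{i_t}|\le\big(1-\pi_{i_t}(u^t)\big)\max_{i\ne i_t}|y^t_i| .$$

By (2), therefore, $\|y^t\|=\max_{i\ne i_t}|y^t_i|$. The vectors $y^t$ and $y^{t+1}$ agree outside $i_t$, so $\|y^t\|\le\|y^{t+1}\|$. The assertion follows. ∎

Now let $v^0,\dots,v^T$ be vectors whose residual vectors $r^t=q(u^t)+P(u^t)v^t-v^t$ satisfy

$$\Delta r^t\le\varepsilon,\qquad \underline r^0\le\underline r^1\le\dots\le\underline r^T .\tag{3}$$

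With exact evaluation and improving changes, (3) holds with ε = 0, since $\underline r^t=g(u^t)$. It also holds in the approximate stage. There an improvement lowers no component of the residual vector, and each substitution multiplies that vector by a stochastic matrix.

**Lemma 2.** If action a occurs in one of $u^0,\dots,u^t$, then

$$r(a,v^t)\le\underline r^t+(t+1)\varepsilon .$$

**Proof.** For the actions of $u^t$ itself this follows from (3). It remains to pass from t to t+1 for an action a that occurs in $u^0,\dots,u^t$. Put $x=v^{t+1}-v^t$ and $c=\underline r^{t+1}-\underline r^t\ge0$. For $i\ne i_t$,

$$[P(u^t)x-x]_i=r^{t+1}_i-r^t_i\in[c-\varepsilon,\;c+\varepsilon],$$

so these components have modulus at most $c+\varepsilon$. If $a\in K_j$, Lemma 1 gives

$$r(a,v^{t+1})-r(a,v^t)=p(a)x-x_j\le c+\varepsilon .$$

This completes the induction. ∎

**Theorem 1.** Suppose that (2) and (3) hold, and that each change from $u^t$ to $u^{t+1}$ raises the test quantity at $v^t$ by more than $(M+1)\varepsilon$. Then no replaced action ever returns, and $T\le M$.

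In particular, for N ≥ 3 and δ ≥ 1/2 the δ-stage makes at most M improvements. So does the approximate δ-stage if $\alpha\ge(M+1)\varepsilon$.

**Proof.** Let $t\le M$ and $t<T$. The action replaced at time t has residual at least $\underline r^t$. By Lemma 2, an action used earlier exceeds this by at most $(M+1)\varepsilon$. The entering action has therefore not been used before. Only M actions lie outside $u^0$, so $T\le M$.

If N ≥ 3, at most one state has limit probability at least 1/2, because all limit probabilities are positive. Hence the stages satisfy (2). ∎

**Remark 1.** With exact evaluation, Lemma 2 and (1) show that each $u^t$ is optimal among all policies made up of the actions used so far. With approximate evaluation, the tolerance in Theorem 1 depends only on α and M. The finiteness proof in [11], which covers all the passes with δ = 0, needs a tolerance below α times the smallest limit probability of any policy.

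**Remark 2.** The bound M is attained. Let N ≥ 3 and give each state i two actions. The first earns 0 and jumps to a uniformly chosen state. The second earns −1, makes such a jump with probability $1/(2^iN)$, and otherwise stays in i. The limit probabilities are proportional to the weights 1 and $2^iN$ of the actions in use. If exactly the states $1,\dots,k$ use their second action, then $\pi_k>1/2$, and changing the action in k raises the gain. Starting from k = N, the ½-stage thus makes N = M improvements.

## 4. The case δ < 1/2

We first describe a way of building processes in which the rewards appear to depend on the digits of a binary counter.

Choose $\gamma\in(0,1)$, $\lambda=1-\gamma$, a positive probability row vector ν, and $\theta\ge2$. For $d\in\{0,1\}^n$ we always put $d_{n+1}=0$. To each action a we assign a probability row vector $s(a)$, its *direction*, and a *nominal reward*

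$$\rho_a(d)=\rho_{a,0}+\sum_{k=1}^n\rho_{a,k}d_k .$$

We impose three requirements.

- There is a state z with one action, of direction $e_z$ and nominal reward 0.
- There are counter states $b_1,\dots,b_n$. State $b_k$ has two actions with a common direction $s_k$: *copy*, with nominal reward $\theta^kd_{k+1}$, and *negate*, with nominal reward $\theta^k(1-d_{k+1})$.
- All other actions have $|\rho_{a,k}|\le4$ for $k\ge1$.

The actual process is defined by

$$q(a)=\rho_{a,0},\qquad p(a)=\lambda\nu+\gamma s(a)+\sum_{k=1}^n\rho_{a,k}\,\xi_k,\qquad \xi_k=\theta^{-k}(e_{b_k}-\gamma s_k-\lambda e_z).$$

Each $\xi_k$ has component sum 0 and $\|\xi_k\|_1\le2\theta^{-k}$. With $p^0(a)=\lambda\nu+\gamma s(a)$ we therefore have

$$\|p(a)-p^0(a)\|_1\le16/\theta .\tag{4}$$

If $\lambda\nu_i>16/\theta$ for all i, then every $p(a)$ is a positive probability vector and the process is completely ergodic.

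A policy determines *digits* d, from $d_n$ downwards: $d_k=d_{k+1}$ if $b_k$ copies, and $d_k=1-d_{k+1}$ if $b_k$ negates. We identify d with the number $\sum_kd_k2^{k-1}$. A change of action in $b_k$ complements $d_k,\dots,d_1$. If k is the position of the lowest zero of d, this adds one to d.

**Lemma 3.** Let u have digits d, and let V be the solution of

$$V_i=\rho_{u_i}(d)+\gamma s(u_i)V\qquad\text{for all }i.$$

Then V is a vector of relative values of u. Up to a constant common to all actions, the test quantities at V are

$$Q(a)=\rho_a(d)+\gamma s(a)V .$$

In $b_k$ the two test quantities differ by $\theta^k$, and the unused action is the better one exactly when $d_k=0$.

**Proof.** We have $V_z=0$ and $V_{b_k}-\gamma s_kV=\theta^kd_k$, so $\xi_kV=d_k$. Hence $q(a)+p(a)V=\lambda\nu V+Q(a)$ for every a. For $a=u_i$ this equals $\lambda\nu V+V_i$, which is the evaluation equation with gain $\lambda\nu V$. In $b_k$ the used and unused actions have nominal rewards $\theta^kd_k$ and $\theta^k(1-d_k)$. ∎

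Let $P^0(u)$ and $s(u)$ be the matrices with rows $p^0(u_i)$ and $s(u_i)$. The stationary vector of $P^0(u)$ is $\pi^0=\lambda\nu(I-\gamma s(u))^{-1}$. From $\pi-\pi^0=\pi(P-P^0)+\gamma(\pi-\pi^0)s(u)$ and (4) we obtain

$$\|\pi(u)-\pi^0\|_1\le\frac{16}{\theta\lambda}.\tag{5}$$

We now specify the example. Let $n\ge2$ and $0<\eta\le1/4$. The states are $h$, $c_1,\dots,c_n$, $b_1,\dots,b_n$ and z, so N = 2n+2. Put

$$\mu=\frac{\eta}{4n},\qquad\lambda=\mu^2,\qquad\theta=\frac{100N}{\mu^3},\qquad\nu=(1-\mu)e_h+\frac{\mu}{N}(1,\dots,1).$$

Then $\lambda\nu_i\ge100/\theta$ for all i. Define

$$D_k(d)=d_k+\sum_{j<k}(1-d_j).$$

This is 0 if k is the position of the lowest zero of d, and lies between 1 and n otherwise. The counter states have directions $s_k=e_{c_k}$. The remaining actions are as follows, for $k=1,\dots,n$.

| state | action | direction | nominal reward |
|---|---|---|---|
| $h$ | $\mathrm{fast}_k$ | $e_{c_k}$ | $-2-4D_k$ |
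| $h$ | $\mathrm{slow}_k$ | $(1-\mu)e_h+\mu e_{c_k}$ | $-4D_k$ |
| $c_k$ | call | $e_{b_k}$ | $-1$ |
| $c_k$ | $\mathrm{back}_0$ | $e_h$ | $-d_{k+1}$ |
| $c_k$ | $\mathrm{back}_1$ | $e_h$ | $-(1-d_{k+1})$ |

A back action is *fresh* if its nominal reward is 0 and *stale* if it is −1.

Consider policies whose digits have their lowest zero at k, and in which every $c_j$ with $j\ne k$ uses a back action. Among these we distinguish three types.

| type | action in $h$ | action in $c_k$ | active states |
|---|---|---|---|
| A | $\mathrm{slow}_l$ for some $l\ne k$ | stale back | $h$ |
| B | $\mathrm{fast}_k$ | stale back | $h,\ c_k$ |
| C | $\mathrm{slow}_k$ | call | $c_k,\ b_k$ |

**Lemma 4.** For a policy of type A, B or C and $\eta\le\delta\le\frac12-\eta$, the examined states are exactly the active states.

**Proof.** Let $m=\lambda e_h(I-\gamma s(u))^{-1}$, a probability vector.

- In type A it is supported on $h,c_l$, with $m_{c_l}=\gamma\mu\,m_h$.
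- In type B it is supported on $h,c_k$, with $m_{c_k}=\gamma m_h$.
- In type C it is supported on $h,c_k,b_k$, with $m_h=\lambda/(\lambda+\gamma\mu)\le\mu$ and $m_{b_k}=\gamma m_{c_k}$.

In each case m is within μ, in every component, of the uniform distribution on the active states. By the choice of ν, $\pi^0$ is within μ of m. By (5), $\pi(u)$ is within μ of $\pi^0$. Finally, $3\mu<\eta$. ∎

**Lemma 5.** An improvement in the active states turns type A into type B, and type B into type C. In type C it changes the action in $b_k$ and gives $c_k$ its fresh back action. All the maximizing actions involved are unique.

**Proof.** Put $G=\lambda V_h$ and $H_i=V_i-V_h$. Then $H_h=0$ and

$$G+H_i=\rho_{u_i}+\gamma s(u_i)H .$$

By Lemma 3 we may compare actions by $\rho_a+\gamma s(a)H$, which we call their score. If $c_j$ uses a back action, then $H_{c_j}=-G$ or $-1-G$, according as that action is fresh or stale. Note that $\mu\le1/(16n)\le1/32$.

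*Type A.* The equation $G=-4D_l+\gamma\mu H_{c_l}$ gives

$$\frac4{1+\mu}\le-G\le4n+1 .$$

The score of $\mathrm{fast}_k$ is $-2-\gamma-\gamma G$, which is at least $-3+4\gamma/(1+\mu)>\frac12$. For $j\ne k$ the score of $\mathrm{fast}_j$ is at most $-6-\gamma G$, which is smaller. Every slow action has score at most $\mu(4n+1)<\frac12$. So h chooses $\mathrm{fast}_k$.

*Type B.* Here

$$G=-\frac{2+\gamma}{1+\gamma},\qquad H_{c_k}=\frac1{1+\gamma},\qquad H_{b_k}=2,$$

and $H_{c_j}\le2$ for all j. In h, the action $\mathrm{slow}_k$ has positive score and $\mathrm{fast}_k$ has score $G<0$. The actions with index $j\ne k$ have score at most −2. In $c_k$, call has score $2\gamma-1>0$, and the back actions have scores 0 and −1. So h chooses $\mathrm{slow}_k$ and $c_k$ calls.

*Type C.* The equations are

$$G=\gamma\mu H_{c_k},\qquad G+H_{c_k}=-1+\gamma H_{b_k},\qquad G+H_{b_k}=\gamma H_{c_k}.$$

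They give $H_{c_k}=-1/[(1+\gamma)(\lambda+\gamma\mu)]$. Hence call has score $G+H_{c_k}<0$, and the fresh back action, with score 0, is chosen. Since $d_k=0$, the action in $b_k$ changes by Lemma 3. ∎

In type C the simultaneous change in $c_k$ is what keeps the counter running. Once $d_k=1$, calling $b_k$ would be very profitable, but $c_k$ is by then too rarely visited to be examined. Howard's algorithm has no such restriction.

**Lemma 6.** On this process Howard's algorithm makes at most n+3 improvements from any policy.

**Proof.** By Lemma 3 and induction, the t highest digits equal 1 after t improvements and remain so. After n improvements all digits are 1 and the counter states no longer change. From then on the algorithm is policy iteration for the γ-discounted problem with transitions $s(a)$ and fixed rewards $\rho_a(1,\dots,1)$.

In that problem all rewards except the reward $\theta^n$ in $b_n$ have modulus at most $\theta^{n-1}$. Replacing them by 0 changes values and test quantities by at most $\theta^{n-1}/\lambda\le\theta^n/100$. After this replacement the optimal values in $c_n$, $h$ and $c_j$ $(j<n)$ are $x$, $\gamma x$ and $\gamma^2x$, where $x=\gamma\theta^n/(1-\gamma^2)$. They are attained by call, $\mathrm{fast}_n$ and the back actions respectively. Each of these beats every action of another direction by at least $\gamma(1-\mu)\lambda x>\theta^n/4$. So before the replacement the unique optimal actions are call in $c_n$, $\mathrm{fast}_n$ in h, and $\mathrm{back}_1$ in the other $c_j$.

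If $c_n$ does not call, the values in h and $c_n$ have modulus at most $\theta^n/100$, and the next improvement makes it call. Once it calls, $c_n$ and $b_n$ have their optimal values. The value of a policy never exceeds the optimal value. Hence a unique optimal action is chosen, and kept, as soon as the state to which it leads has its optimal value. One more improvement therefore settles h, and another settles the remaining $c_j$. ∎

**Theorem 2.** For every $n\ge2$ and $0<\eta\le1/4$ there are a completely ergodic process with 2n+2 states and 7n+1 actions, and an initial policy, with the following properties.

(i) For every $\delta\in[\eta,\frac12-\eta]$ the δ-stage makes at least $3(2^n-1)$ improvements. This remains true if δ varies within that interval from one pass to the next.

(ii) Howard's algorithm finds an optimal policy in at most n+3 improvements.

**Proof.** Let all counter states copy, so that d = 0. Let all $c_j$ use $\mathrm{back}_1$, and let h use $\mathrm{slow}_2$. This policy is of type A.

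By Lemmas 4 and 5, three improvements lead from a policy of type A, with digits d and lowest zero k, to a policy with digits d+1. In the new policy h uses $\mathrm{slow}_k$ and all $c_j$ use back actions. Suppose that d+1 has a lowest zero $k'$. Then $k'\ne k$, and the new policy is of type A provided the action in $c_{k'}$ is stale.

If $k'$ is the lowest zero for the first time, then digit $k'+1$ is 0 and the initial action $\mathrm{back}_1$ is stale. Otherwise $c_{k'}$ was last changed when $k'$ was last the lowest zero, and its action was fresh then. The counter has since advanced by $2^{k'}$, which complements digit $k'+1$. So the action is stale again.

Thus the counter runs from 0 to $2^n-1$, which proves (i). Part (ii) is Lemma 6. ∎

**Remark 3.** If 1/η is an integer, each number in this process has $O(n\log(n/\eta))$ bits. We may thus take $\eta=2^{-n}$ and keep a description of polynomial length. The worst case is then linear at δ = 1/2 and exponential at $\delta=\frac12-2^{-n}$.

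## 5. The case δ = 1/N

The process of section 4 mixes slowly, so two multiplications by $P(u)$ would not give its limit probabilities. For the second threshold of [11] there is an example without this feature.

We use the construction of Lemma 3 again. Let $n\ge3$ and $0<\eta\le1/4$. The states are $b_1,\dots,b_n$, z, and $c_k,f_k$ for $3\le k\le n$, so N = 3n−3. All counter states have direction $e_z$. Each $c_k$ and each $f_k$ has an action *off*, with direction $e_z$ and nominal reward 0, and an action *on*:

| state | direction of on | nominal reward of on |
|---|---|---|
| $f_k$ | $e_{c_k}$ | $1-2(E_k+d_1)$ |
| $c_k$ | $e_{b_k}$ | $1-2d_1$ |

Here $E_k=d_k+\sum_{3\le j<k}(1-d_j)$. Put $\gamma=\eta/(4N)$ and $\theta=256N/\gamma$, and define ν by

$$\lambda\nu_i=\begin{cases}(1+\gamma/2)/N&\text{for }i=b_1,\ b_2,\ f_k,\\[2pt](1-\gamma/2)/N&\text{for }i=c_k,\ b_k\quad(k\ge3).\end{cases}$$

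State z receives the remaining mass, so $|\lambda\nu_z-1/N|\le3\gamma/2$. By (4), every transition probability is within $3\gamma<\eta/N$ of 1/N.

**Lemma 7.** Let y be any probability row vector and let $\hat\pi=yP(u)^2$. Apart from z, the states with $\hat\pi_i\ge1/N$ are $b_1$, $b_2$, all $f_k$, those $c_k$ for which $f_k$ is on, and those $b_k$ for which $c_k$ is on. In particular this holds for $\hat\pi=\pi(u)$.

**Proof.** We have $yP^0(u)=\lambda\nu+\gamma\,y\,s(u)$. After one multiplication, therefore, all components other than that of z are at least $(1-\gamma/2)/N$. After two, the listed states have components at least

$$(1-\gamma/2)(1+\gamma)/N\ge(1+\gamma/4)/N,$$

and the others, apart from z, have components equal to $(1-\gamma/2)/N$. By (4), replacing $P^0(u)$ by $P(u)$ changes the result by at most $32/\theta=\gamma/(8N)$. ∎

**Lemma 8.** Suppose that all $c_j$ and $f_j$ are off, that $d_1=d_2=0$, and that $d_3,\dots,d_n$ are not all 1. Then three improvements with δ = 1/N add 4 to d and leave all $c_j$ and $f_j$ off. Each comparison of two test quantities in an examined state is decided by a difference of at least 1.

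**Proof.** Let $k\ge3$ be the least index with $d_k=0$. Then $E_k=0$, and $E_j\ge1$ for $j\ne k$. Off actions have Q = 0. For $j\ne k$, the action on in $f_j$ has $Q\le-1$ throughout, so $f_j$ and $c_j$ stay off.

1. At first $(d_2,d_1)=(0,0)$. Both $b_1$ and $b_2$ change, which gives $(d_2,d_1)=(1,0)$. In $f_k$ the action on has Q = 1 and is chosen.
2. Now $c_k$ is examined. Since $V_{b_k}=0$, its action on has Q = 1 and is chosen. State $f_k$ stays on, with Q = 1. State $b_1$ changes, which gives $(d_2,d_1)=(1,1)$.
3. Now $b_k$ is examined and changes. This sets $d_k=1$ and all lower digits to 0. At the same time, on has $Q=-1$ in $c_k$ and $Q=-1-\gamma$ in $f_k$, so both turn off. ∎

**Theorem 3.** For every $n\ge3$ and $0<\eta\le1/4$ there are a process with N = 3n−3 states and an initial policy with the following properties.

(i) Each state has at most two actions, and all transition probabilities lie between $(1-\eta)/N$ and $(1+\eta)/N$.

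(ii) The (1/N)-stage makes at least $3(2^{n-2}-1)$ improvements. So does the approximate stage with $\varepsilon\le1$ and $\alpha\le1/2$. In both, $\pi(u)$ may be replaced by the estimate of [11].

(iii) Howard's algorithm makes at most n+2 improvements.

**Proof.** Part (i) was shown above. Start with d = 0 and all $c_j,f_j$ off. Lemmas 7 and 8 give (ii) for exact relative values, with exact or estimated limit probabilities.

Let v be an approximation with $\Delta(q(u)+P(u)v-v)\le1$, and put $x=v-V$. By (i), $|(p(a)-p(a'))x|\le\eta\,\Delta x$ for any two actions. Hence

$$\Delta x\le\Delta(x-P(u)x)+\Delta(P(u)x)\le1+\eta\,\Delta x,$$

so $\Delta x\le4/3$. Each difference of test quantities is then in error by at most 1/3. By Lemma 8 the same actions are chosen, and each change clears the margin.

For (iii), all digits equal 1 after n improvements, as in Lemma 6. One more improvement settles the $c_k$, and another settles the $f_k$. ∎

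**Remark 4.** The rewards here range up to $\theta^n$, so α is exponentially small compared with their spread. This is unavoidable. Under (i), with exact evaluation, an improvement that clears the margin α raises the gain by at least $\alpha(1-\eta)/N$.

## 6. One state at a time

The examples above change several states at once. We now show that the constant in (2) cannot be lowered even for sequences of the kind considered in section 3.

Let $n\ge1$, $0<\eta<1/4$ and $\varphi=\eta/100$. The states are $h$, $b_1,\dots,b_n$ and $z=b_{n+1}$. Define

$$\theta_0=1,\qquad\theta_j=\varphi^{-j}\theta_{j-1},\qquad w_j=\varphi^j\theta_j=\theta_{j-1},\qquad G(d)=\sum_{j\le n}w_jd_j .$$

Then $\sum_{j<k}w_j\le2\varphi w_k$.

*Resting actions.* The only action in z earns 0, moves to $b_j$ with probability $\varphi^j$ for $1\le j\le n+1$, and moves to h otherwise. State $b_k$, for $k\le n$, has two variants of this action. *Copy* doubles the probability of $b_{k+1}$ and earns 0. *Negate* sets that probability to 0 and earns $\theta_k$. In both, the probability of h absorbs the difference. Every resting action moves to h with probability at least $1-2\varphi$. Digits are defined from copy and negate as in section 4.

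*Ladder actions.* Put $\sigma_\ell=(1-\eta)^\ell$. For $k\le n$, let $L_k$ be the least odd integer with $\sigma_{L_k}\le\varphi^k/2$. Then $L_k\ge3$ and $\sigma_{L_k}\ge\varphi^k/4$.

For $1\le\ell\le L_k$ there is an action $a_{k,\ell}$, available in h if ℓ is odd and in $b_k$ if ℓ is even. It moves to the other of these two states with probability $\sigma_\ell$. It moves to $b_j$ with probability $\varphi^j$ for $k<j\le n+1$, and otherwise it stays. It earns

$$\sum_{j<k}w_j+\beta_{k,\ell},\qquad\text{where }\beta_{k,\ell}=4^{\ell-L_k}w_k/8 .$$

Under every policy, each state other than h leads to h, h leads to z, and z leads to every state including itself. So the process is completely ergodic.

Let d have its lowest zero at k, and write $L=L_k$. Let $a_{k,0}$ be the resting action in $b_k$ that agrees with d.

- For $1\le\ell\le L$, the policy $u(d,\ell)$ uses $a_{k,\ell-1}$ and $a_{k,\ell}$ in the pair $\{h,b_k\}$. Elsewhere it uses the resting actions that agree with d.
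- The policy $u(d,L+1)$ uses $a_{k,L}$ in h. Elsewhere it uses the resting actions that agree with d+1.

We list these policies by increasing d, and for each d by increasing ℓ. For $\ell\le L$, the successor of $u(d,\ell)$ differs from it only in the state that uses $a_{k,\ell-1}$. The policies $u(d,L+1)$ and $u(d+1,1)$ differ only in h.

**Lemma 9.** Under $u(d,\ell)$ with $\ell\le L$, both h and $b_k$ have limit probability at least $\frac12-\eta$. Under $u(d,L+1)$, state h has limit probability at least 1/2.

**Proof.** Let $\ell\le L$. Write $\pi'$ and $\pi''$ for the limit probabilities of the states that use $a_{k,\ell-1}$ and $a_{k,\ell}$. The first of these states moves to the second with a probability between $(1-2\varphi)\sigma_{\ell-1}$ and $\sigma_{\ell-1}$. Each leaves the pair with probability at most $8\varphi\sigma_\ell$. All other states move to h with probability at least 1/2, so $\pi'+\pi''\ge1-16\varphi$.

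Balancing the flow at each of the two states gives

$$\pi'(1+8\varphi)\sigma_{\ell-1}\ge\pi''\sigma_\ell,\qquad\pi''(1+8\varphi)\sigma_\ell\ge\pi'(1-2\varphi)\sigma_{\ell-1}.$$

Since $\varphi=\eta/100$, it follows that $\pi''\ge\pi'\ge(1-\eta-8\varphi)\pi''$. Therefore

$$\pi'\ge\tfrac12(1-16\varphi)(1-\eta-8\varphi)\ge\tfrac12-\eta .$$

Under $u(d,L+1)$, state h is left with probability at most φ, and every other state returns to it with probability at least $1-2\varphi$. ∎

**Lemma 10.** The gain increases strictly along the list.

**Proof.** Define $x^d$ by $x^d_h=0$ and $x^d_{b_j}=\theta_jd_j$. Because $\varphi^{j+1}\theta_{j+1}=\theta_j$, every resting action that agrees with d has residual $G(d)$ at $x^d$. Because $d_k=0$ and all lower digits are 1,

$$r(a_{k,\ell},x^d)=G(d)+\beta_{k,\ell}\qquad(1\le\ell\le L).$$

Both states of the pair have limit probability above 1/4 by Lemma 9. So (1) gives

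$$G(d)+\beta_{k,\ell}/4<g(u(d,\ell))<G(d)+\beta_{k,\ell}\qquad(1\le\ell\le L).$$

Since $\beta_{k,\ell+1}=4\beta_{k,\ell}$, these gains increase with ℓ, and all exceed $G(d)$.

For $u(d,L+1)$ we apply (1) with $x^{d+1}$. All its actions have residual $G(d+1)$, except that

$$r(a_{k,L},x^{d+1})=G(d)+\beta_{k,L}+\sigma_L\theta_k .$$

Now $\beta_{k,L}+\sigma_L\theta_k\le\frac58w_k$, whereas $G(d+1)-G(d)\ge(1-2\varphi)w_k$. Hence

$$G(d)+\beta_{k,L}<g(u(d,L+1))<G(d+1).$$

This places $g(u(d,L+1))$ above $g(u(d,L))$ and below $g(u(d+1,1))$. ∎

**Theorem 4.** For every $n\ge1$ and $0<\eta<1/4$ there is a completely ergodic process with n+2 states and $O(n^2\eta^{-1}\log(1/\eta))$ actions that admits a sequence of at least $2^n$ successive changes of the following kind. Each change affects one state, whose current limit probability is at least $\frac12-\eta$, and strictly raises the gain.

**Proof.** The list contains at least four policies for each of the $2^n-1$ values of d that have a zero digit. Lemmas 9 and 10 give the stated properties. The number of actions is $2n+1+\sum_kL_k$, and $L_k=O(k\eta^{-1}\log(1/\eta))$. ∎

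**Remark 5.** By (1), the new actions in Theorem 4 are improving, which is all that Theorem 1 requires when ε = 0. We do not claim that they are maximizing. None of the lower bounds applies to the schedule of [11] as it stands, since that schedule uses each positive threshold once. They show how far it can be extended: given the limit probabilities, the pass with δ = 1/2 can be repeated to exhaustion at the cost of at most M improvements, and no smaller constant threshold admits a polynomial bound.

## References

[1] D. Bertsekas, On-line policy iteration for infinite horizon dynamic programming, arXiv:2106.00746, 2021.

[2] Y. Disser, G. Loho, M. Maat and N. Mosis, Lower bounds for ranking-based pivot rules, arXiv:2512.16684; preliminary version in STACS 2026.

[3] J. Fearnley, Exponential lower bounds for policy iteration, ICALP 2010, pp. 551–562.

[4] J. Fearnley and R. Savani, The complexity of the simplex method, STOC 2015; arXiv:1404.0605.

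[5] R.A. Howard, Dynamic Programming and Markov Processes, M.I.T. Press, Cambridge 1960.

[6] T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, Math. Programming 137 (2013), pp. 579–586.

[7] V. Klee and G.J. Minty, How good is the simplex algorithm?, in: Inequalities III, Academic Press, New York 1972, pp. 159–175.

[8] M. Melekopoglou and A. Condon, On the complexity of the policy improvement algorithm for Markov decision processes, ORSA J. Computing 6 (1994), pp. 188–192.

[9] B. Scherrer, Improved and generalized upper bounds on the complexity of policy iteration, Math. Oper. Res. 41 (2016), pp. 758–774.

[10] K. Spremann and P. Gessner, Bewerteter Markovprozesse im stationären Zustand. Ein neuer Algorithmus mit Beispiel, Discussion paper 18, Institut für Wirtschaftstheorie und Operations Research, Universität Karlsruhe, 1973 (as cited in [11]).

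[11] J. van der Wal, The solution of an undiscounted completely ergodic Markov decision process by successive approximation, Memorandum COSOR 74-05, Eindhoven University of Technology, 1974. See also Computing 17 (1976), pp. 157–162.

[12] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Math. Oper. Res. 36 (2011), pp. 593–603.

[13] H. Zhong and Y. Ye, Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy, arXiv:2609.40147, 2026.
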